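# Locality Sensitive Hashing in Pinched Negative Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locality sensitive hash (LSH) family makes points within distance $r$ collide with probability at least $p_1$, and points at distance $cr$ or more with probability at most $p_2$. Its exponent $\rho=\frac{\log 1/p_1}{\log 1/p_2}$ governs the cost of approximate nearest neighbor search. Deng, Gao, Lu, Luo and Xin obtained $\rho\le 1.59/c$ in hyperbolic space, using Crofton's formula and dimension reduction. We determine what becomes of hashing, and of both tools, when the curvature varies. Consider complete simply connected $d$-manifolds with sectional curvature in $[-b^2,-1]$, where $1<b<2$ is fixed. For $p_2=1/n$ and $d\ge C\log n$, we show that the optimal worst-case exponent is
$$\rho=\Theta\Big(\min\Big\{1,\ \frac1{c^2}\Big(\frac d{\log n}\Big)^{1-1/b}\Big\}\Big),$$
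up to an additive $O(1/\log n)$. The worst-case distortion of finite subsets in $\ell_1$, and in hyperbolic space of any dimension, is $\Theta(d^{(1-1/b)/2})$. Oblivious dimension reduction with constant distortion can save only a constant factor in the dimension. The upper bounds hold for every $b\ge1$. In particular $\rho=O(1/c^2)$ in hyperbolic space, which matches the known lower bound up to a constant factor.

## 1 Introduction

Locality Sensitive Hashing (LSH), introduced by Indyk and Motwani [13], is a standard route to Approximate Nearest Neighbor Search (ANNS) in high dimensions. Its performance depends on the geometry of the space. In Euclidean space the optimal exponent for approximation $c$ is $1/c^2$ [2, 17], however large the dimension is.

Deng, Gao, Lu, Luo and Xin [9] began the study of LSH under negative curvature. In hyperbolic space $\mathbb H^d$ they placed the exponent between $1/c^2$ and $1.59/c$, and asked for its true order. Their construction has two ingredients. Crofton's formula writes the distance as a measure of separating hyperplanes, so the metric embeds in $L_1$. A random projection of Benjamini and Makarychev [5] removes the dependence on $d$.

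Both ingredients rely on the curvature being exactly constant. The exponential growth and tree-like shape that make hyperbolic space useful for hierarchical data only require it to be negative. In this paper we ask how much of the theory follows from curvature bounds alone. We answer this up to constant factors whenever the two curvature bounds have ratio less than four.

### 1.1 LSH Framework

We write $|xy|$ for the distance between $x$ and $y$. Logarithms are natural.

**Definition 1 (Locality Sensitive Hashing).** A random map $h$ from a metric space to a countable set is an $(r,cr,p_1,p_2)$-*sensitive family* if
$$|xy|\le r\implies \Pr[h(x)=h(y)]\ge p_1,\qquad |xy|\ge cr\implies\Pr[h(x)=h(y)]\le p_2.$$
We put $k=\log(1/p_2)$ and $\rho=\log(1/p_1)/k$.

The value $\rho=1$ is trivial to attain on a manifold: use a constant map with probability $p_2$, and a fine partition otherwise. For ANNS on $n$ points, one concatenates hash functions until $k\approx\log n$ and builds $O(n^\rho)$ hash tables [13]. Thus an additive $O(1/k)$ in $\rho$ changes the number of tables by a constant factor. As in [9], all families are independent of the data.

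**Definition 2 (Pinched manifold).** For $b\ge1$, a Riemannian manifold is *$b$-pinched* if it is complete and simply connected and its sectional curvatures lie in $[-b^2,-1]$.

The case $b=1$ is hyperbolic space. The case $b=2$, known as quarter pinching, includes the complex and quaternionic hyperbolic spaces. Throughout, $d$ is the dimension and
$$\alpha=\frac12\Big(1-\frac1b\Big),\qquad \theta=\frac{\max\{1,d/k\}^{\alpha}}{c}.$$
Unless stated otherwise, $C$ denotes a large constant that depends only on $b$ and may change from line to line.

### 1.2 Our Results and Techniques

We start with the upper bound for hashing.

**Theorem 3.** *For every $b$-pinched $d$-manifold and all $r>0$, $c>1$, $k\ge1$, there is an $(r,cr,p_1,e^{-k})$-sensitive family with*
$$\rho\le C\big(\theta^2+\theta/\sqrt k\big)=O(\theta^2+1/k).$$

For $b=1$ and $k\ge c^2$ this gives $\rho=O(1/c^2)$, which settles the order of magnitude asked for in [9].

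The exponent $\alpha$ comes from a trade-off. Suppose $cr=1$, and move all points a distance $T$ toward a common point at infinity. On a horosphere, near pairs shrink to distance $\delta\lesssim e^{-T}/c$, while far pairs stay at distance $\gtrsim e^{-bT}$. Choosing a common Euclidean chart for a near pair adds about $d\delta^2$ to $\log(1/p_1)$. Separating far pairs inside the chart adds about $ke^{2bT}\delta^2$. Both costs equal $k\theta^2$ when $e^{2bT}=d/k$. To choose the chart this cheaply, we follow a geodesic in from infinity by a sequence of noisy Gaussian measurements.

The same measurements give dimension reduction. The *distortion* of an injection $f$ is $\mathrm{Lip}(f)\,\mathrm{Lip}(f^{-1})$.

**Theorem 4.** *Any $n\ge2$ points of a $b$-pinched $d$-manifold embed in $\mathbb H^{O(\log n)}$, and in $\ell_1$, with distortion at most $C\min\{d,\log n\}^{\alpha}$.*

Our main result is that both theorems are sharp.

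**Theorem 5.** *Let $1<b<2$. For every large $d$ there is a $b$-pinched $d$-manifold $M_{b,d}$ with the following property. For all $c>1$ and $1\le k\le d/C$, every $(1/c,1,p_1,e^{-k})$-sensitive family on $M_{b,d}$ has*
$$\rho\ge\min\{1,\theta^2/C\}-2/k.$$
*Moreover, for any fixed $r$ and $c$, every $(r,cr,p_1,e^{-k})$-sensitive family has $\rho\ge1-2/k$ once $d/k$ is large enough.*

So the Euclidean rate $O(1/c^2)$ is guaranteed only while $d=O(\log n)$. Below approximation $(d/\log n)^\alpha/C$, hashing needs $\Omega(n)$ tables.

**Theorem 6.** *Let $1<b<2$.*

1. *$M_{b,d}$ has a subset of $e^{O(d\log d)}$ points that requires distortion at least $d^\alpha/C$ in $\ell_1$, and hence in every Euclidean or hyperbolic space.*
2. *Let $f$ be a random map from $M_{b,d}$ to a $b$-pinched $d'$-manifold, and let $\lambda>0$. Suppose that each pair $x,y$ satisfies $\lambda|xy|\le|f(x)f(y)|\le\lambda D|xy|$ with probability at least $2/3$. Then $d'\ge d/(CD)^{1/\alpha}$.*

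Thus the best approximate Crofton formula loses a factor $\Theta(d^\alpha)$ in the worst case. In terms of $n$, the worst-case distortion lies between $(\log n/\log\log n)^\alpha/C$ and $C(\log n)^\alpha$. Part 2 contrasts with $\mathbb H^d$, where a random projection achieves $D=2$ with $d'=O(1)$ [5, 9].

At $b=2$, Theorem 5 and Theorem 6(1) hold with losses of $\log^2d$ and $\log d$ respectively. The power of $d$ is therefore determined on the whole range $1\le b\le2$. For $b>2$ our bounds do not match.

The manifold $M_{b,d}$ has directions that expand at a rate close to $1$ and directions that expand at a rate close to $b$. We tilt the slow directions toward the fast ones using a random bilinear map. After a Fourier transform, a short random step becomes a product of $\Omega(d)$ harmonic oscillators. Their ground state energies bound the collision probability of near pairs.

Below quarter pinching, such examples cannot be homogeneous.

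**Theorem 7.** *For homogeneous $b$-pinched manifolds with $b<2$, Theorems 3 and 4 hold with $\alpha$ replaced by $0$. For every $b>2$ and large $d$, some homogeneous $b$-pinched $d$-manifold has a finite subset that requires distortion $d^{1/4}/C$ in $\ell_1$.*

### 1.3 Related Work on Negatively Curved Spaces

Bonk and Schramm [6] embed Gromov hyperbolic geodesic spaces of bounded growth in hyperbolic space, up to scaling and an additive error. Benjamini and Makarychev [5] combine this with their projection. The constants in both results depend on the space. Naor, Peres, Schramm and Sheffield [16] embed every $b$-pinched $d$-manifold in a product of trees, and hence in $L_1$, with distortion bounded by some function of $d$ and $b$. Theorems 4 and 6 give the optimal dependence on $d$ for the target $L_1$. For arbitrary $n$-point metrics the bound is Bourgain's $O(\log n)$ [7]. Eriksson-Bique [10] gives dimension-dependent embeddings of bounded subsets of manifolds of bounded curvature. Krauthgamer and Lee [15] study ANNS in Gromov hyperbolic spaces that are locally doubling.

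Several of our tools are classical. We turn densities into hash functions by min-wise hashing [8], and we sum over scales as Assouad does [3]. Our lower bound averages over translations as in [1], and compares two noise operators as in [17]. Khot and Naor [14] used Fourier analysis to show that flat tori can embed badly although they are locally Euclidean. Our manifold is a modification of a Heintze group [11] over a two-step nilpotent group. Unitary representations were used to prove nonembeddability of the Heisenberg group in [4].

## 2 Gaussian Encoding of a Horosphere

Let $M$ be $b$-pinched, and fix a point $\omega$ at infinity. The *height* $\tau$ is the negative of a Busemann function of $\omega$. It is $1$-Lipschitz and $C^2$. Its level sets are the *horospheres*, and the sets $\{\tau\ge s\}$ are convex. On the geodesic line through $x$ and $\omega$, let $x_s$ be the point of height $s$, and let $x^t=x_{\tau(x)+t}$.

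We use two standard comparison results.

* For $t\ge0$, the differential of $x\mapsto x^t$ multiplies the length of each vector tangent to a horosphere by a factor in $[e^{-bt},e^{-t}]$ [12].
* By Rauch's theorem, $\log_z=\exp_z^{-1}$ is $1$-Lipschitz on $M$. On the closed ball $B(z,3)$ it contracts distances by a factor of at most $L=\sinh(3b)/(3b)$.

**Lemma 8.**

1. *If $s\ge\tau(x)+|xy|$, then $|x_sy_s|\le|xy|\,e^{\tau(x)+|xy|-s}$.*
2. *If $u,v$ lie on one horosphere and $t\ge0$, then $e^{-b(t+1)}\min\{1,|uv|\}\le|u^tv^t|\le|uv|$.*

*Proof.* The differential of $p\mapsto p_s$ annihilates $\nabla\tau$. On the horosphere through $p$ it agrees with the differential of the flow for time $s-\tau(p)$. The geodesic from $x$ to $y$ has height at most $\tau(x)+|xy|$, and projecting it to height $s$ proves part 1.

The function $t\mapsto|u^tv^t|$ is convex, and it is bounded for $t\ge 0$ by part 1. So it is nonincreasing. If $|u^tv^t|\le1$, the geodesic from $u^t$ to $v^t$ has heights in $[\tau(u)+t,\tau(u)+t+1]$. Projecting it to height $\tau(u)$ gives $|uv|\le e^{b(t+1)}|u^tv^t|$. If $|u^tv^t|>1$, the lower bound is trivial. ∎

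In particular, for $u,v$ on one horosphere,
$$|uv|\le1\implies|u^tv^t|\le\min\{1,e^{1-t}\}\,|uv|\qquad(t\ge0).\tag{1}$$

We will represent a point $u$ by a probability density $\nu_u$, and compare two points by the *affinity*
$$\kappa(u,v)=\int\sqrt{\nu_u\nu_v}.$$
If $N_a$ is the Gaussian density with mean $a$ and covariance $I/\lambda$, then
$$\sqrt{N_aN_{a'}}=e^{-\lambda|a-a'|^2/8}\,N_{(a+a')/2}.\tag{2}$$
The next lemma says that a horosphere carries densities that behave like Gaussians, provided their precision is high enough.

**Lemma 9.** *Let $S$ be a finite subset of a horosphere, and let $\Lambda\ge\max\{1,\min\{d,\log|S|\}\}$. There are densities $(\nu_u)_{u\in S}$ on a Euclidean space such that, with $\delta=|uv|$,*
$$\kappa(u,v)\ge e^{-C\Lambda\delta^2}\ \text{ if }\delta\le1,\qquad \kappa(u,v)\le e^{-\Lambda\min\{1,\delta\}^2/10}\ \text{ always}.$$

*Proof.* Write $S^j=\{u^j:u\in S\}$. Choose an integer $N\ge2$ such that $S^N$ has diameter at most $1$, and fix $z_N\in S^N$. Identify each tangent space isometrically with $\mathbb R^d$. Put $\lambda_j=C_1(\Lambda+j)$, where $C_1=512L^4$.

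> **Input:** A point $u\in S$. For $j=N,N-1,\dots,1$:
>
> 1. Draw a fresh standard Gaussian vector $G_j\in\mathbb R^d$.
> 2. Output $W_j=\log_{z_j}(u^{j-1})+G_j/\sqrt{\lambda_j}$.
> 3. Among the candidates $p\in S^{j-1}\cap B(z_j,2)$, let $z_{j-1}$ minimize $|W_j-\log_{z_j}p|$. Break ties by a fixed order.

There is always a candidate, since $z_j\in S^j$. Let $\nu_u$ be the density of $(W_N,\dots,W_1)$. The center $z_j$ is a function of the earlier outputs, and this function does not depend on $u$.

*Lower bound.* Apply (2) to each conditional density. This writes $\sqrt{\nu_u\nu_v}$ as a probability density multiplied by
$$\exp\Big(-\frac18\sum_j\lambda_j\big|\log_{z_j}u^{j-1}-\log_{z_j}v^{j-1}\big|^2\Big).$$
If $\delta\le1$, then by (1) the sum is at most $\sum_jC_1(\Lambda+j)e^{4-2j}\delta^2\le C\Lambda\delta^2$, whatever the centers are.

*The centers follow $u$.* Condition on the outputs before step $j$, and suppose $|z_ju^j|\le1$. Then $u^{j-1}$ is a candidate. Let $a=\log_{z_j}u^{j-1}$ and $a'=\log_{z_j}z_{j-1}$. Minimality gives
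$$|a-a'|^2\le2\lambda_j^{-1/2}\max_p\langle G_j,\log_{z_j}p-a\rangle,$$
where $p$ ranges over the candidates. The maximum is a $4$-Lipschitz function of $G_j$. Its mean is at most $4\min\{\sqrt d,\sqrt{2\log|S|}\}\le4\sqrt{2\Lambda}$. By Gaussian concentration it is at most $8\sqrt{2(\Lambda+j)}$, except with probability $e^{-\Lambda-j}$. Outside this event $|a-a'|^2\le16\sqrt{2/C_1}=L^{-2}$, so $|z_{j-1}u^{j-1}|\le1$. Summing the failure probabilities, we have $|z_1u|\le2$ with probability at least $1-e^{-\Lambda}$.

*Upper bound.* Integrate out $W_1$ using (2), and apply Cauchy–Schwarz in the remaining variables:
$$\kappa(u,v)^2\le\mathbb E_{\nu_u}\exp\big(-\lambda_1|\log_{z_1}u-\log_{z_1}v|^2/4\big).$$
Suppose $|z_1u|\le2$. Then $|\log_{z_1}u-\log_{z_1}v|$ is at least $\delta/L$ if $v\in B(z_1,3)$, and at least $1$ otherwise. With $t=\Lambda\min\{1,\delta\}^2\le\Lambda$, we obtain
$$\kappa(u,v)^2\le e^{-\Lambda}+(1-e^{-\Lambda})e^{-t}.$$
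For $t\le2$ this is at most $1-\frac12(1-e^{-t})\le e^{-t/5}$. For $t\ge2$ it is at most $2e^{-t}\le e^{-t/5}$. ∎

We can lower the precision by first moving toward $\omega$. This step produces the exponent $\alpha$.

**Proposition 10.** *Let $S$ be a finite subset of a horosphere, let $k\ge1$, and put $K=\max\{1,\min\{d,\log|S|\}/k\}^\alpha$. There are densities $(\nu_u)_{u\in S}$ such that, with $\delta=|uv|$,*
$$\kappa(u,v)\ge e^{-CkK^2\delta^2}\ \text{ if }\delta\le1,\qquad\kappa(u,v)\le e^{-k\min\{1,\delta\}^2}\ \text{ always}.$$

*Proof.* Put $k'=10e^{2b}k$ and $\Lambda=\max\{k',\min\{d,\log|S|\}\}$. Define $T\ge0$ by $e^{2bT}=\Lambda/k'$. Apply Lemma 9 to $S^T$, and give $u$ the density of $u^T$. The upper bound follows from Lemma 8(2), because $\Lambda e^{-2b(T+1)}/10=k$. The lower bound follows from (1), because $\Lambda e^{-2T}=k'(\Lambda/k')^{2\alpha}\le k'K^2$. ∎

## 3 Dimension Reduction into Hyperbolic Space

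In this section we prove Theorem 4. We use the half-space model, in which the distance $D$ between $(z,a)$ and $(z',a')$, with $z,z'>0$, satisfies
$$4\sinh^2(D/2)=\frac{(z-z')^2+\|a-a'\|^2}{zz'}.$$
Two known facts will finish the proof. Any $n$ points of a hyperbolic space embed in $\mathbb H^{O(\log n)}$ with distortion $2$ [5, 9]. By Crofton's formula, every hyperbolic space embeds isometrically in $L_1$ [18], so its finite subsets embed isometrically in $\ell_1$.

*Proof of Theorem 4.* Let $S$ be the point set, and put $K=\max\{1,\min\{d,\log n\}\}^\alpha$. Let $j$ range over the integers between $\min_S\tau$ and $\max_S\tau+\operatorname{diam}S+3$. Apply Proposition 10 with $k=1$ to $\{x_j:x\in S\}$, and let $\Phi_j(x)=\sqrt{\nu_{x_j}}$. These are unit vectors of $L_2$ with squared distances $2-2\kappa$, so
$$\min\{1,|x_jy_j|\}\le\|\Phi_j(x)-\Phi_j(y)\|\le CK|x_jy_j|.\tag{3}$$
Let $\chi$ equal $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and be linear in between. Define
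$$f(x)=\Big(e^{\tau(x)/2},\ \bigoplus_je^{j/2}\chi(j-\tau(x))\,\Phi_j(x)\Big).$$
Since $S$ is finite, the image lies in a finite-dimensional half-space.

Fix $x,y\in S$ with $h=\tau(y)-\tau(x)\ge0$. Let $\Delta=|xy|$, and let $D$ be the distance between $f(x)$ and $f(y)$. Then
$$4\sinh^2(D/2)=4\sinh^2(h/4)+\sum_je^{j-\tau(x)-h/2}D_j^2,\tag{4}$$
where $D_j=\|\chi(j-\tau(x))\Phi_j(x)-\chi(j-\tau(y))\Phi_j(y)\|$.

*Expansion.* There are three ranges of $j$.

* If $j\le\tau(x)+1$, then $D_j=0$.
* If $j\ge\tau(x)+\Delta+2$, both cutoffs equal $1$. Lemma 8(1) and (3) give $D_j\le CK\Delta e^{\tau(x)+\Delta-j}$.
* In between, $D_j\le CK\Delta$. For $\Delta\ge1$ this holds because $D_j\le2$. For $\Delta<1$, Lemma 8(1) gives $|x_jy_j|\le\Delta$, so $D_j\le h+CK\Delta$.

Summing the geometric series in (4) gives
$$\sinh(D/2)\le CK\Delta e^{\Delta/2}\le2CK\sinh\Delta\le\sinh(2CK\Delta).$$

*Contraction.* By (4), $D\ge h/2$, so we may assume $h\le\Delta/8$. Put $s=\tau(y)+\Delta/8$. The triangle inequality gives $|x_sy_s|\ge\Delta/2$. Take the integer $j\in[s+2,s+3)$. Both cutoffs equal $1$ there, so Lemma 8(2) and (3) give $D_j\ge e^{-4b}\min\{1,\Delta/2\}$. The weight of this term in (4) is at least $e^{\Delta/8}$. Therefore
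$$\sinh(D/2)\ge\frac{e^{\Delta/16}\min\{1,\Delta\}}{C}\ge\frac{\sinh(\Delta/16)}{C}\ge\sinh\frac{\Delta}{16C}.$$
Thus $f$ has distortion at most $CK$, and the two facts above complete the proof. ∎

## 4 Locality Sensitive Hashing for Pinched Manifolds

We turn densities into hash values by min-wise hashing [8].

**Lemma 11.** *For any finite family of probability densities $(\nu_u)$, there is a random map $h$ into $\mathbb N$ such that*
$$\kappa(u,v)=e^{-a}\implies e^{-2a-3\sqrt a}\le\Pr[h(u)=h(v)]\le e^{-a}.$$

*Proof.* Sample independent uniform points under the graph of $\max_u\nu_u$. Let $h(u)$ be the index of the first one that lies under the graph of $\nu_u$. With $t=\frac12\int|\nu_u-\nu_v|$, the collision probability is
$$\frac{\int\min\{\nu_u,\nu_v\}}{\int\max\{\nu_u,\nu_v\}}=\frac{1-t}{1+t}\le1-t\le\kappa(u,v).$$
Cauchy–Schwarz, applied to the minimum and the maximum, gives $\kappa^2\le1-t^2$. Hence $t\le\sqrt{2a}$, and the probability is $(1-t^2)/(1+t)^2\ge\kappa^2e^{-2t}$. ∎

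*Proof of Theorem 3.* We first treat a finite set, assuming $c\ge16$. Put $R=cr$ and $\Delta=\min\{1,R/4\}$.

> **Input:** A finite set $S\subset M$.
>
> 1. Cut $M$ into slabs of height $R/8$ with a uniformly random shift.
> 2. If the slab of $x$ has top height $s$, replace $x$ by $x'=x_{s+R/4}$.
> 3. For each slab, apply Proposition 10 to its points $x'$, with $k/\Delta^2$ in place of $k$.
> 4. Hash $x$ to its slab together with the value that Lemma 11 assigns to $x'$.

Suppose $|xy|\ge R$ and the two points share a slab. Each moves by at most $3R/8$, so $|x'y'|\ge R/4\ge\Delta$. They collide with probability at most $e^{-k}$.

Suppose $|xy|\le r$. The points share a slab with probability at least $1-8/c\ge e^{-16/c}$. In that case Lemma 8(1) gives
$$|x'y'|\le re^{r-R/4}\le Re^{-R/8}/c\le4\Delta/c\le1.$$
Their affinity is then at least $e^{-Ck\theta^2}$. Since $1/c\le\sqrt k\,\theta$, Lemma 11 yields
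$$\log(1/p_1)\le C\big(k\theta^2+\sqrt k\,\theta\big).$$
This bound does not depend on $S$.

We now pass to all of $M$. If $c<50$, the trivial family suffices. Otherwise, enumerate a countable dense set $Q\subset M$. Apply the construction to its initial segments, with near distance $3r$ and far distance $(c-2)r$, and make all other points singletons. Equivalence relations on $Q$ form a compact metrizable space in which collision events are clopen. A subsequential weak limit is therefore a random partition of $Q$ with the same collision bounds. Send each $x\in M$ to the first point of $Q$ within distance $r$, and hash it to the first element of that point's class. ∎

## 5 Lower Bound

In this section and in the appendices, $C$ denotes an absolute constant. Fix $1<b<2$.

**Lemma 12.** *There is an absolute constant $C_0$ such that for $\ell\ge C_0m$ there is a bilinear map $J:\mathbb R^m\times\mathbb R^m\to\mathbb R^\ell$ with $|x||\xi|\le|J(x,\xi)|\le2|x||\xi|$.*

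*Proof.* Let $G$ be an $\ell\times m^2$ matrix with independent $N(0,1/\ell)$ entries. For fixed unit vectors, $|G(x\otimes\xi)|\in[0.9,1.1]$ except with probability $2e^{-\ell/C}$. If $C_0$ is large, some $G$ satisfies this for all pairs from a $\frac1{20}$-net of size at most $41^m$. By bilinearity, the supremum $\mu$ over all unit pairs satisfies $\mu\le1.1+\mu/10$, and the infimum is at least $0.9-\mu/10$. Their ratio is less than $2$, so a multiple of $G(x\otimes\xi)$ works. ∎

Take $m=\lfloor d/(C_0+3)\rfloor$ and $\ell=d-1-2m$. Both are of order $d$. Define $B(x):\mathbb R^\ell\to\mathbb R^m$ by
$$\langle B(x)v,\xi\rangle=\langle v,J(x,\xi)\rangle,$$
so that $\|B(x)\|\le2|x|$. Put
$$\delta_0=\frac{(b-1)(2-b)}4,\qquad\delta(t)=\frac{\delta_0}{1+e^{(2-b)t}},\qquad\varphi(t)=t+\int_0^t\delta,\qquad\psi(t)=bt-\int_0^t\delta.$$
For $t\ge0$ we have
$$t\le\varphi(t)\le t+\tfrac14,\qquad bt-\tfrac14\le\psi(t)\le bt.\tag{5}$$

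Fix smooth functions $\chi_1,\chi_2:\mathbb R\to[0,1]$. Let $\chi_1$ equal $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\chi_2$ equal $1$ on $(-\infty,4]$ and $0$ on $[5,\infty)$. The manifold $M_{b,d}$ is $\mathbb R\times\mathbb R^m\times\mathbb R^\ell\times\mathbb R^m$, with coordinates $(t,x,y,z)$ and metric
$$g=dt^2+e^{2\varphi(t)}\big(|dx|^2+|dy|^2\big)+e^{2\psi(t)}\,|dz-A(t,x)\,dy|^2,\tag{6}$$
where $A(t,x)=\varepsilon\,\chi_1(t)\,\chi_2(|x|^2)\,B(x)$.

**Lemma 13.** *If $\varepsilon=\delta_0/C$ for a large enough absolute constant $C$, then $M_{b,d}$ is $b$-pinched.*

The calculation is in Appendix A. We fix this value of $\varepsilon$. The next lemma shows that the tilt $A$ creates no significant shortcuts in the $z$ directions.

**Lemma 14.** *Let $R\ge1$ and $T\ge2R$. If $(T,x,y,z)$ and $(T,x,y,z+w)$ are at distance at most $R+1$, then $|w|\le C_2e^{2R-bT}$ for an absolute constant $C_2$.*

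*Proof.* A shortest path between them stays in $t\ge T_1:=T-(R+1)/2\ge1$. There $A$ is independent of $t$ and is $C$-Lipschitz in $x$. By (5), the $x$- and $y$-projections of the path have Euclidean length at most $(R+1)e^{-T_1}$. Let $A_0$ be the value of $A$ at the start. Since $\int dy=0$,
$$w=\int(dz-A\,dy)+\int(A-A_0)\,dy.$$
Hence $|w|\le2(R+1)e^{-bT_1}+C(R+1)^2e^{-2T_1}$. The claim follows because $b\le2$. ∎

Theorems 5 and 6 both follow from one inequality.

**Proposition 15.** *Let $0<r\le1\le R$ and $1\le k\le d/C$, and put*
$$\gamma=\min\big\{1,\ \varepsilon^2r^2e^{-8R}(d/k)^{2\alpha}/C\big\}.$$
*There is a finite set $Q\subset M_{b,d}$ with the following property. Let $p_1,p_2\in[0,1]$. Let $(\Phi_q)_{q\in Q}$ be unit vectors whose inner products are at least $p_1$ when $|qq'|\le r$, and at most $p_2$ when $|qq'|\ge R$. Then*
$$p_1\le(p_2+2e^{-k})^\gamma+e^{-k}.\tag{7}$$
*If $R=1$, $k=4$ and $r\ge1/d$, then $\log|Q|\le Cd\log d$.*

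We need a one-dimensional estimate, proved in Appendix B.

**Claim 16.** *On $L_2$ of the standard Gaussian measure on $\mathbb R$, let $U$ be the Ornstein–Uhlenbeck operator with correlation $1-s$, where $0<s<1$. Let $W$ be multiplication by $e^{-a(\zeta-\zeta_0)^2/2}$, where $a\ge0$ and $\zeta_0\in\mathbb R$. Then $\|WUW\|\le e^{-\min\{a,s\}/16}$.*

*Proof of Proposition 15.* Define $T$, $s$ and $\sigma$ by
$$e^{2bT}=e^{8R}d/k,\qquad s=(r/36)^2e^{-2T},\qquad\sigma=4C_2e^{2R-bT}.$$
Then $T\ge2R$, and
$$s\ge r^2e^{-8R}(k/d)^{1/b}/C,\qquad\sigma^2\le Ck/d.\tag{8}$$
We work on the level $t=T$. Give it the measure under which $x\sim N(0,I/m)$ and $(y,z)$ has Lebesgue measure.

*Near and far steps.* Consider three random steps. We use the same letters for their averaging operators.

* $V$ sends $(x,y,z)$ to $(x,\ y+v,\ z+\varepsilon B(x)v)$, where $v\sim N(0,sI/\ell)$.
* $U$ replaces $x$ by $x'=(1-s)x+\sqrt{2s-s^2}\,x''$, where $x''\sim N(0,I/m)$.
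* $F$ replaces $z$ by $z+w$, where $w\sim N(0,\sigma^2I/m)$.

The *near step* is $P=VUV$, and the *far step* is $F$.

Start with $x\sim N(0,I/m)$ and with $(y,z)$ uniform in a cube $\Omega$ of side $Cde^k$. Call a step *good* if it ends with $(y,z)\in\Omega$ and each Gaussian vector involved, including $x$ and $x'$, has norm within a factor $2$ of its root mean square. The norm conditions fail with probability at most $Ce^{-m/C}\le e^{-k}/4$. When they hold, $(y,z)$ moves by at most an absolute constant. So each step is good with probability at least $1-e^{-k}/2$.

In a good near step, $|x|,|x'|\le2$. Hence the form $dz-A\,dy$ vanishes on all three straight segments of the step. Their total length is at most
$$e^{\varphi(T)}\big(2\sqrt s+5\sqrt s+2\sqrt s\big)\le r/3.$$
In a good far step $|w|\ge\sigma/2$, so by Lemma 14 the endpoints are more than $R+1$ apart.

*The set $Q$.* Let $Q$ be a smallest $(r/3)$-dense subset of the compact set
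$$Z=\{t=T,\ |x|\le2,\ (y,z)\in\Omega\}.$$
On $Z$, distances are at most $Ce^{2T}$ times Euclidean distances. A grid therefore gives the stated bound on $|Q|$.

Define $\Phi$ on $Z$ by taking the vector of a nearest point of $Q$, with ties broken by a fixed order. Where $|x|>2$, let $\Phi$ be a fixed unit vector. The vector-valued function $f=\Phi\,\mathbf 1_\Omega/\sqrt{\operatorname{vol}\Omega}$ has $L_2$ norm $1$. The points of $Q$ assigned to the ends of a good step are within distance $r$ for a near step, and at least $R$ apart for a far step. Hence
$$\langle f,Pf\rangle\ge p_1-e^{-k},\qquad\langle f,Ff\rangle\le p_2+e^{-k}.\tag{9}$$

*Comparing the operators.* Take the unitary Fourier transform in $(y,z)$, with dual variables $(\eta,\xi)$. At each frequency the operators act on functions of $x$. The operator $U$ is unchanged, $F$ is the scalar $F_\xi=e^{-\sigma^2|\xi|^2/(2m)}$, and $V$ is multiplication by
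$$V_{\eta,\xi}(x)=\exp\Big(-\frac s{2\ell}\,|\eta+\varepsilon J(x,\xi)|^2\Big).$$
Let $x_0$ minimize $|\eta+\varepsilon J(x,\xi)|$. By Pythagoras' theorem and Lemma 12,
$$|\eta+\varepsilon J(x,\xi)|\ge\varepsilon|\xi|\,|x-x_0|.$$
In the standard Gaussian variable $\zeta=\sqrt m\,x$, this says
$$0\le V_{\eta,\xi}\le W:=e^{-a|\zeta-\zeta_0|^2/2},\qquad a=\frac{s\varepsilon^2|\xi|^2}{\ell m}.$$
Since $U$ preserves positivity, $\|V_{\eta,\xi}UV_{\eta,\xi}\|\le\|WUW\|$. The operator $WUW$ is a tensor product of $m$ operators as in Claim 16. Therefore
$$\|V_{\eta,\xi}UV_{\eta,\xi}\|\le\exp\Big(-\frac1{16}\min\Big\{\frac{s\varepsilon^2|\xi|^2}{\ell},\ sm\Big\}\Big).$$
By (8) and the choice of $\gamma$, we have $\gamma\sigma^2/(2m)\le s\varepsilon^2/(16\ell)$ and $\gamma k\le sm/16$. So the norm above is at most $\max\{F_\xi,e^{-k}\}^\gamma$.

By Plancherel's theorem, $\|\hat f(\cdot,\eta,\xi)\|^2$ is the density of a probability measure $\pi$. Since $\gamma\le1$, Jensen's inequality gives
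$$\langle f,Pf\rangle\le\int(F_\xi+e^{-k})^\gamma\,d\pi\le\big(\langle f,Ff\rangle+e^{-k}\big)^\gamma.$$
Together with (9), this proves (7). ∎

*Proof of Theorem 5.* The collision probabilities of a hash family on $Q$ form a positive semidefinite matrix with unit diagonal. They are therefore inner products of unit vectors. With $p_2=e^{-k}$, inequality (7) gives $p_1\le4e^{-\gamma k}$, so $\rho\ge\gamma-2/k$.

Taking $r=1/c$ and $R=1$ proves the first statement. For the second, use near distance $\min\{r,1\}$ and far distance $\max\{cr,1\}$. Then $\gamma=1$ once $d/k$ is large. ∎

*Proof of Theorem 6.* Take $R=1$, $k=4$ and $r=C/(\varepsilon d^\alpha)$, with $C$ large enough that $\gamma=1$. We may assume $r\le1$, since otherwise both claims are trivial. Now (7) gives
$$p_1\le p_2+0.06.\tag{10}$$

For part 1, suppose $f:Q\to\ell_1$ satisfies $|qq'|\le\|f(q)-f(q')\|_1\le D|qq'|$. The kernel $e^{-\|f(q)-f(q')\|_1}$ is positive semidefinite. So $e^{-Dr}\le e^{-1}+0.06<1/2$, and $D\ge\varepsilon d^\alpha/C$.

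For part 2, suppose $(d')^\alpha Dr$ is below a small constant depending on $b$. Theorem 3 then gives a $(\lambda Dr,\lambda,0.9,e^{-4})$-sensitive family on the target. Compose it with an independent sample of $f$. The resulting family on $M_{b,d}$ is $(r,1,0.6,\frac13+e^{-4})$-sensitive, which contradicts (10). ∎

For $b=2$, use $M_{b',d}$ with $b'=2-1/\log d$. It is $2$-pinched, $\varepsilon\ge1/(C\log d)$, and $(d/k)^{1-1/b'}\ge\sqrt{d/k}/C$. This gives the bounds with logarithmic losses stated in Section 1.2.

## 6 Homogeneous Manifolds

We use Heintze's structure theorem [11]. A homogeneous manifold of negative curvature is isometric to $\mathbb R\times N$, where $N$ is a simply connected nilpotent Lie group. The metric is $dt^2+g_t$. Here $g_t$ is left-invariant, with norm $X\mapsto|e^{-tE}X|$ on the Lie algebra, and $E$ is a derivation whose eigenvalues have positive real parts. The levels of $t$ are horospheres with a common center $\omega$.

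*Proof of Theorem 7.* Let $b<2$. By the first comparison result of Section 2, the eigenvalues of $E$ have real parts in $[1,b]$. The bracket of the generalized eigenspaces for $\lambda$ and $\mu$ lies in the one for $\lambda+\mu$. That space is zero, because $\operatorname{Re}(\lambda+\mu)\ge2$. So $N$ is abelian, and each horosphere is intrinsically Euclidean.

The intrinsic distance between $u$ and $v$ is at least $|uv|$. When $|uv|\le1$ it is at most $e^b|uv|$, by the projection used in Lemma 8(2). By (2), Gaussians of covariance $I/(8k)$ on the horosphere satisfy Proposition 10 with $K=1$. Sections 3 and 4 now give the first claim.

For the second claim, take the metric (6) with $\varphi=t$, $\psi=2t$ and $A=\varepsilon B(x)$. It is preserved by the maps
$$(t,x,y,z)\mapsto(t,\ x+x_0,\ y+y_0,\ z+z_0+\varepsilon B(x_0)y),$$
$$(t,x,y,z)\mapsto(t+\lambda,\ e^{-\lambda}x,\ e^{-\lambda}y,\ e^{-2\lambda}z),$$
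so it is homogeneous. In the calculation of Appendix A, the metric $g_0$ now has curvature in $[-4,-1]$. The map $\tilde A$ is linear with norm at most $2\varepsilon$, at every base point. Hence $g$ has curvature in $[-4-C\varepsilon,-1+C\varepsilon]$. Given $b>2$, it becomes $b$-pinched after rescaling, provided $\varepsilon$ is small.

Lemma 14 and Proposition 15 apply to $g$ with the parameter $b$ equal to $2$. Indeed, (5) holds, and $A$ is independent of $t$, Lipschitz in $x$, and equal to $\varepsilon B(x)$. The proof of Theorem 6(1) then gives distortion at least $\varepsilon d^{1/4}/C$. Rescaling does not change distortion. ∎

## 7 Conclusion

For curvature in $[-b^2,-1]$ with $b\le2$, the single exponent $\alpha=\frac12(1-1/b)$ controls data-independent hashing, embedding in $\ell_1$, and embedding in hyperbolic space. The main open question is the range $b>2$, where we only know that the power of $d$ in the distortion lies between $1/4$ and $\alpha$. Our construction stops there because the term $e^{-2T_1}$ in Lemma 14 takes over. A factor $(\log\log n)^\alpha$ also remains open for $n$-point sets.

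Theorem 3 concerns collision probabilities, and we have not bounded the time needed to evaluate its hash functions. Theorem 5 does not restrict hashing that depends on the data.

## A Proof of the Curvature Bounds

*Proof of Lemma 13.* The function $t$ is $1$-Lipschitz. Since $A$ is bounded, $g$ is uniformly equivalent to the Euclidean metric on each slab $|t|\le T$. So $g$ is complete. The underlying space $\mathbb R^d$ is simply connected.

First let $A=0$. Then $g$ is a doubly warped product with flat fibers. Its curvature operator is diagonal in the basis of coordinate $2$-vectors, and its eigenvalues are the negatives of
$$\varphi''+\varphi'^2,\quad\varphi'^2,\quad\varphi'\psi',\quad\psi'^2,\quad\psi''+\psi'^2.$$
We have $-\delta\le\delta'\le0$ and $\delta\le(b-1)/4$. So these five numbers are in nondecreasing order. The first is at least $1+\delta$, and the last is at most $\delta+(b-\delta)^2\le b^2-\delta$. All sectional curvatures therefore lie in
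$$[-b^2+\delta(t),\ -1-\delta(t)].\tag{11}$$
This settles the region $t<0$.

Now fix a point $p$ with first coordinates $(t_0,x_0)$, where $t_0\ge0$. Write $\varphi_0,\psi_0,A_0$ for the values at $p$. Make the affine change of variables
$$\tilde x=e^{\varphi_0}(x-x_0),\qquad\tilde y=e^{\varphi_0}y,\qquad\tilde z=e^{\psi_0}(z-A_0y).$$
With $\tilde A=e^{\psi_0-\varphi_0}(A-A_0)$, the metric becomes
$$g=dt^2+e^{2(\varphi-\varphi_0)}\big(|d\tilde x|^2+|d\tilde y|^2\big)+e^{2(\psi-\psi_0)}|d\tilde z-\tilde A\,d\tilde y|^2.$$
Let $g_0$ be the same expression without $\tilde A$. It satisfies (11). Both metrics equal the standard inner product at $p$.

We bound derivatives in unit directions in operator norm, so no estimate depends on $d$. The first two derivatives of $A$ in $(t,x)$ are at most $C\varepsilon$. Each derivative in $\tilde x$ contributes a factor $e^{-\varphi_0}$, and $e^{\psi_0-2\varphi_0}\le e^{-(2-b)t_0}$ by (5). Derivatives involving $t$ vanish unless $t_0\le1$. Hence the first two derivatives of $\tilde A$ at $p$ are at most
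$$\beta:=C\varepsilon e^{-(2-b)t_0}\le2C\varepsilon\,\delta(t_0)/\delta_0.$$
Since $\tilde A(p)=0$, the first two derivatives of $g-g_0$ at $p$ are $O(\beta)$. The first derivatives of $g_0$ are $O(1)$.

For constant vector fields $X,Y$ that are orthonormal at $p$, the sectional curvature of their span at $p$ is
$$\partial_X\partial_Yg(X,Y)-\tfrac12\partial_X^2g(Y,Y)-\tfrac12\partial_Y^2g(X,X)+|\Gamma(X,Y)|^2-\langle\Gamma(X,X),\Gamma(Y,Y)\rangle,$$
where $2\langle\Gamma(X,Y),Z\rangle=\partial_Xg(Y,Z)+\partial_Yg(X,Z)-\partial_Zg(X,Y)$. Thus the curvatures of $g$ and $g_0$ at $p$ differ by $O(\beta)$. This is at most $\delta(t_0)$ when $\varepsilon/\delta_0$ is a small enough absolute constant, and (11) completes the proof. ∎

## B Proof of the Operator Bound

*Proof of Claim 16.* The operator $WUW$ is positive semidefinite. So it suffices to bound $\langle h,Uh\rangle$ for $h=Wf$, where $f$ is real and $\|f\|=1$.

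The set $E=\{|\zeta-\zeta_0|\ge1\}$ has Gaussian measure at least $0.3$. Since $W^{-2}\ge1+a\mathbf 1_E$,
$$1\ge\|h\|^2+a\|h\mathbf 1_E\|^2.$$
The eigenvalues of $U$ on the Hermite polynomials are $(1-s)^j$, so
$$\|h\|^2\ge\langle h,Uh\rangle+s\operatorname{Var}h.$$
The mean $\bar h$ satisfies $\sqrt{0.3}\,|\bar h|\le\|h\mathbf 1_E\|+\sqrt{\operatorname{Var}h}$. Therefore
$$\|h\|^2=\bar h^2+\operatorname{Var}h\le8\big(\|h\mathbf 1_E\|^2+\operatorname{Var}h\big).$$
Put $\mu=\min\{a,s\}\le1$. Combining the three inequalities gives
$$1\ge\langle h,Uh\rangle+\frac\mu8\|h\|^2\ge\Big(1+\frac\mu8\Big)\langle h,Uh\rangle.$$
The claim follows from $(1+\mu/8)^{-1}\le e^{-\mu/16}$. ∎
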